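\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\KL}{D_{\rm KL}}
\newcommand{\EM}{E_{\rm M}}
\newcommand{\RM}{R_{\rm M}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{Global Computation of Marton's Error Exponent\\ to a Fixed Rate Tolerance in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marton's error exponent for lossy source coding and its inverse function are defined by non-convex programs. A recent alternating maximization algorithm for them is known to converge when a slope parameter is held fixed and its inner problems are solved exactly. That result gives neither a rate nor an error bound for the search over the slope. This paper gives a randomized algorithm with a global guarantee, for every $M\times N$ distortion matrix with a zero in each row and every source of full support. The matrix is preprocessed once, in $O(MN)$ real-arithmetic operations. After that, $\widetilde O((M+N)/\eps^3)$ expected operations give, with high probability, the inverse function to within $\eps$, or a number between the exponents at rates $R-\eps$ and $R$, together with a source distribution that achieves the reported value. The bound does not depend on the size of the distortions, the distortion level or the point on the curve. Two lower bounds are proved for large square matrices. Finding a near-optimal source distribution requires reading $\Omega(MN)$ entries. For small $\eps$ and $N\geq(2/\eps)^4$, every black-box line search, even an adaptive one, requires $\Omega(\eps^{-1}\log N)$ slopes, which is the order that our algorithm uses.
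\end{abstract}

\section{Introduction}

An error exponent measures how fast the failure probability of the best code vanishes as the blocklength grows. For lossy compression of a discrete memoryless source, Blahut gave a bound on this exponent \cite{blahut74} and Marton determined it \cite{marton}. Her formula optimizes over source distributions under a constraint on the rate-distortion (RD) function. Ahlswede showed that the RD function can have local maxima in the source distribution that are not global, so that the exponent can jump as the rate varies \cite{ahlswede}.

This non-convexity is the obstacle to computation. A search over a net of source distributions can be justified by uniform continuity \cite{palaiyanur}, but its cost is exponential in the alphabet size. Jitsumatsu \cite{jit23,jit23b} reduced the inverse function to a two-dimensional grid of convex problems, and left open how fine the grid must be \cite[Sec.~II-D]{jit23b}. The same quantity is treated in \cite{serra} by root finding, whose success depends on the starting point. Ye \textit{et al.} \cite{ye} removed one dimension of the grid with their Alternating Maximization with Constraint Decoupling (AM-CD) algorithm. Their Theorems 1 and 2 state that, for a fixed slope $\zeta$, the limit point of the iteration solves the convex subproblem at that slope. The proof assumes that each inner call to the Blahut--Arimoto (BA) algorithm \cite{blahut72} is exact, and neither the number of iterations nor the error of the search over $\zeta$ is bounded. We know of no published polynomial bound on the cost of reaching the global optimum to a given accuracy.

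We strengthen the fixed-slope convergence of \cite{ye} to a global guarantee with an explicit cost, using a sampled version of AM-CD. For an $M\times N$ distortion matrix with a zero in each row, both functions are computed with high probability, to a tolerance $\eps$ in the rate, in
\[
O(MN)+\widetilde O\big((M+N)/\eps^3\big)
\]
expected operations (Theorems~\ref{thm:inverse} and~\ref{thm:forward}, where the logarithmic factors are specified). The first term is paid once per distortion matrix. For fixed $\eps$ and large alphabets of comparable size, the whole non-convex problem therefore costs the same order as a single BA iteration. By comparison, the deterministic bound of \cite{chen} for the convex problem of computing one value of the RD function is $\widetilde O(MN/\eps)$. For large square matrices we also show that the number of slopes is optimal among black-box line searches (Theorem~\ref{thm:slopes}), and that the term $MN$ is necessary for any algorithm that returns a near-optimal source distribution (Theorem~\ref{thm:entries}).

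The decoupled model and the update of the source distribution are taken from \cite{ye}. Coupled, sampled multiplicative updates are due to Grigoriadis and Khachiyan \cite{gk}. Koufogiannakis and Young \cite{ky} used them to solve packing linear programs in time $O(MN)+\widetilde O((M+N)/\eps^2)$. Their result covers one slope when the divergence constraint is absent, and applying it slope by slope would pay $MN$ each time. Our two additions are a scaling that serves all slopes at once and a potential function that accommodates the divergence constraint.

\section{Marton's Error Exponent}

Let the source letters be $i\in\{1,\dots,M\}$ and the reproduction letters $j\in\{1,\dots,N\}$, with $M,N\geq2$. The distortions $d_{ij}\geq 0$ are finite. As in \cite{jit23b}, we assume throughout that
\begin{equation}\label{eq:normal}
\min_j d_{ij}=0\quad\text{for every } i.
\end{equation}
This is exactly the condition under which the RD function
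\[
R(\Delta,p)=\min\{I(X;Y): X\sim p,\ \Ex\, d_{XY}\leq\Delta\}
\]
is finite for all distributions $p$ and all $\Delta\geq0$. The source has distribution $q$, with $q_{\min}=\min_iq_i>0$. Marton's error exponent and its inverse function are
\begin{align}
\EM(R)&=\min\{\KL(p\Vert q): R(\Delta,p)\geq R\},\label{eq:EM}\\
\RM(E)&=\max\{R(\Delta,p): p\in\mcB_E\},\qquad \mcB_E=\{p:\KL(p\Vert q)\leq E\},\label{eq:RM}
\end{align}
where $\min\emptyset=\infty$ and the dependence on $\Delta$ and $q$ is suppressed. Since $\EM$ can jump, we measure accuracy along the rate axis for both functions.

Logarithms are natural unless a base is shown, and $|v|$ is the sum of the entries of a non-negative vector $v$. For a tolerance $\eps\in(0,1]$ and a failure probability $\delta\in(0,1/2]$, put
\[
n=M+N,\qquad L=\log\min\{M,N\},\qquad \ell=\log\frac{n}{\eps\delta}+\log\log\frac{3}{q_{\min}}.
\]
An \emph{operation} is a real arithmetic operation, a comparison, a memory access, an evaluation of $\exp$ or $\log$, or a uniform random draw from $[0,1]$. In this model one BA iteration takes $\Theta(MN)$ operations.

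\section{Composite Maximization Model and Its Scaling}

For a slope $\zeta\in[0,\infty)$ let $K_{ij}=e^{-\zeta d_{ij}}$. For $\zeta=\infty$ let $K_{ij}$ be the indicator of $d_{ij}=0$. Define
\[
\mcA_\zeta=\{a\in\mathbb{R}_+^M: (K^{\top}a)_j\leq1\ \ \forall j\},\qquad
f(p,a)=\sum_ip_i\log\frac{a_i}{p_i},\qquad
F_\zeta(p)=\max_{a\in\mcA_\zeta}f(p,a).
\]
We use the classical dual forms of the RD function (see \cite[Sec.~2.5]{berger} and \cite[Lemma~2]{jit23b}). They state that
\begin{equation}\label{eq:dual}
R(\Delta,p)=\sup_{0\leq\zeta<\infty}\,[F_\zeta(p)-\zeta\Delta],\qquad
F_\zeta(p)=\min_r\Big[-\sum_ip_i\log (Kr)_i\Big]\quad(\zeta<\infty),
\end{equation}
where $r$ ranges over distributions on the reproduction alphabet. Following \cite{ye}, we combine the maximizations over $p$ and $a$:
\begin{equation}\label{eq:V}
\RM(E)=\sup_{0\leq\zeta<\infty}\,[V(\zeta)-\zeta\Delta],\qquad
V(\zeta)=\max_{p\in\mcB_E,\ a\in\mcA_\zeta}f(p,a).
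\end{equation}
The function $f$ is jointly concave and upper semicontinuous, and $\mcA_\zeta\subset[0,1]^M$ by \eqref{eq:normal}, so the maxima are attained. We keep the constraints on $a$ as inequalities, since they need not all be tight at an optimum.

The first lemma discretizes the slope and the error threshold. Part (b) is a uniform continuity bound of the kind used in \cite{palaiyanur}, in a form that does not involve $d$ or $\Delta$.

\begin{lemma}\label{lem:grid}
Let $0<\eps\leq1$.

(a) Let $\mcZ_\eps=\{k\eps/\Delta:1\leq k\leq\lceil L/\eps\rceil\}$ if $\Delta>0$, and $\mcZ_\eps=\{\infty\}$ if $\Delta=0$, with $\infty\cdot0=0$. Then, for every $p$,
\[
R(\Delta,p)-\eps\leq\max_{\zeta\in\mcZ_\eps}\,[F_\zeta(p)-\zeta\Delta]\leq R(\Delta,p).
\]

(b) If $\Vert p-p'\Vert_1\leq\eps/\log(4N/\eps)$, then $|R(\Delta,p)-R(\Delta,p')|\leq\eps$. With $\omega_\eps=\eps^2/(2\log^2(4N/\eps))$, we have $\RM(E+\omega_\eps)\leq\RM(E)+\eps$ for all $E\geq0$.
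\end{lemma}

\begin{proof}
(a) The set $\mcA_\zeta$ grows with $\zeta$, so $F_\zeta(p)$ is non-decreasing in $\zeta$, and $F_0(p)=0$. Since $a_i\leq1$ we have $F_\zeta(p)\leq\log M$, and a uniform $r$ in \eqref{eq:dual} gives $F_\zeta(p)\leq\log N$. For $\Delta>0$ the supremum in \eqref{eq:dual} may therefore be restricted to $\zeta\leq L/\Delta$. Rounding such a slope up to the grid loses at most $\eps$. For $\Delta=0$, note that any $a\in\mcA_\infty$, multiplied by a constant smaller than one, lies in $\mcA_\zeta$ for all large $\zeta$. Hence $F_\infty(p)=\sup_{\zeta<\infty}F_\zeta(p)=R(0,p)$.

(b) Fix a finite $\zeta$, let $r$ be optimal for $p'$ in \eqref{eq:dual}, and put $r'_j=(1-\eps/4)r_j+\eps/(4N)$. By \eqref{eq:normal}, the numbers $-\log(Kr')_i$ lie in $[0,\log(4N/\eps)]$. Therefore
\[
F_\zeta(p)\leq-\sum_ip_i\log(Kr')_i\leq F_\zeta(p')-\log\Big(1-\frac\eps4\Big)+\frac12\Vert p-p'\Vert_1\log\frac{4N}{\eps}\leq F_\zeta(p')+\eps.
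\]
The first claim follows from \eqref{eq:dual} and symmetry. For the second, take $p\in\mcB_{E+\omega_\eps}$, $t=\omega_\eps/(E+\omega_\eps)$ and $p'=(1-t)p+tq$. Convexity gives $p'\in\mcB_E$, and Pinsker's inequality gives $\Vert p-p'\Vert_1\leq t\sqrt{2(E+\omega_\eps)}\leq\sqrt{2\omega_\eps}$. Now apply the first claim.
\end{proof}

Merely forming $K$ at each slope of $\mcZ_\eps$ would cost order $MNL/\eps$. To avoid this, we construct one matrix $U$ with small row and column sums that dominates a suitable row scaling of $K$ at every slope. Entries of all the scaled matrices can then be drawn by rejection sampling from $U$.

\begin{lemma}\label{lem:envelope}
Let $h=\lfloor\log_2N\rfloor+1$ and $\Lambda=4h^2n$. From $d$ alone, a deterministic procedure with $O(MN)$ operations builds a positive $M\times N$ matrix $U$ whose row sums and column sums are at most $\Lambda$. For every $\zeta\in[0,\infty]$, the numbers $s_i=\max_jK_{ij}/U_{ij}$ can then be computed in $O(Mh)$ operations in total. They lie in $[1/\Lambda,1]$ and satisfy
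\begin{equation}\label{eq:half}
\sum_is_ia_i\leq\frac12\qquad\text{for all }a\in\mcA_\zeta.
\end{equation}
\end{lemma}

\begin{proof}
We eliminate columns in rounds $l=1,2,\dots$. Put $N_l=2^{1-l}N$ and $W_1=\{1,\dots,N\}$, and suppose that $W_l$ has at most $N_l$ elements. In each row $i$, let $\rho^{l}_{ij}\in\{1,2,\dots\}$ be the rank of $j\in W_l$ when $W_l$ is ordered by increasing $d_{ij}$, with ties broken by index. Set
\[
u^l_{ij}=N_l\,2^{-\lfloor\log_2\rho^l_{ij}\rfloor}.
\]
At most $2^k$ ranks $\rho$ have $\lfloor\log_2\rho\rfloor=k$, and $0\leq k<h$. Hence $\sum_{j\in W_l}u^l_{ij}\leq hN_l$ for each $i$. It follows that
\[
W_{l+1}=\Big\{j\in W_l:\sum_iu^l_{ij}>2hM\Big\}
\]
has at most $N_l/2=N_{l+1}$ elements. For $j\in W_l\setminus W_{l+1}$ define $U_{ij}=2hu^l_{ij}$. Since $N_{h+1}<1$, all columns are defined after $h$ rounds. The column sums of $U$ are at most $4h^2M$, and its row sums are at most $2h\sum_lhN_l\leq4h^2N$. As $1\leq U_{ij}\leq\Lambda$ and $\max_jK_{ij}=1$, we get $s_i\in[1/\Lambda,1]$.

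To prove \eqref{eq:half}, let $b_j=\sum_{l:\,j\in W_l}1/N_l$, so that $|b|\leq h$. If $j\in W_l\setminus W_{l+1}$, then at every slope at least $\rho^l_{ij}$ columns $j'\in W_l$ have $K_{ij'}\geq K_{ij}$. Thus
\[
(Kb)_i\geq\frac{\rho^l_{ij}K_{ij}}{N_l}\geq\frac{K_{ij}}{u^l_{ij}}=\frac{2hK_{ij}}{U_{ij}}.
\]
So $2hs_i\leq(Kb)_i$, and $2h\sum_is_ia_i\leq a^\top Kb\leq|b|\leq h$ for $a\in\mcA_\zeta$.

Only the dyadic class of each rank is needed. These classes are found by linear-time selection \cite{blum} on sets of geometrically decreasing size, in $O(N_l)$ operations per row. The total is $O(M\sum_lN_l)=O(MN)$. Finally, the entries of $U$ take at most $h$ distinct values. For each row and each value we store the least distortion at which that value occurs. This table gives each $s_i$ in $O(h)$ operations.
\end{proof}

\begin{remark}
View the rows as voters who rank the columns. Then $b/|b|$ is an approximately proportionally fair lottery that depends only on the rankings. The existence of such lotteries, with a factor $O(\log N)$, was proved by Ebadian \textit{et al.} \cite{ebadian}. Our construction gives up a logarithm in order to run in linear time. Its halving scheme is modeled on the choice of centers by Thorup and Zwick \cite{tz}.
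\end{remark}

By \emph{preprocessing} we mean the procedure of Lemma~\ref{lem:envelope}, followed by the computation of the prefix sums of every row and column of $U$. It takes $O(MN)$ operations and does not involve $q$, $\Delta$, $E$, $R$ or $\eps$.

\section{Sampled Alternating Maximization with Constraint Decoupling}

Our algorithm has the two layers of AM-CD. The inner layer approximates $V(\zeta)$ and reads at most two entries of $d$ per iteration. The outer layer scans the grid of Lemma~\ref{lem:grid}. We treat the inner layer first, then the inverse function, and then the exponent.

\subsection{Sampled AM-CD for a Fixed Slope}

For a positive vector $a$, let
\[
\Phi(a)=\max_{p\in\mcB_E}f(p,a).
\]
This function is concave because $f$ is jointly concave. The maximizer has the form $p_i\propto q_i^{1-\beta}a_i^{\beta}$, which is the update of $p$ in \cite{ye}. We need it only to finite accuracy.

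\begin{lemma}\label{lem:p}
Let $0<\theta\leq1$, $g_i=\log(a_i/q_i)$ and $G=1+\max_ig_i-\min_ig_i$. In $O(M\log(2G/\theta))$ operations one can compute a positive distribution $P(a)\in\mcB_E$ such that
\begin{equation}\label{eq:pstep}
f(P(a),a)\geq\Phi(a)-\theta,\qquad
\sum_ip'_i\log\frac{a_i}{P(a)_i}\leq\Phi(a)+\theta\quad\text{for all }p'\in\mcB_E.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:p}.

To update $a$, we pass to the scaled variables
\[
z_i=s_ia_i,\qquad A_{ij}=K_{ij}/s_i\leq U_{ij}.
\]
Then $K^\top a=A^\top z$, and by \eqref{eq:half} we may restrict attention to $|z|\leq1$. We replace the inner BA loop by one random step. The vector $z$ gains a small multiple of $p$, and one sampled coordinate of $z$ shrinks. A weight $w_j$ records how heavily the $j$-th constraint has been loaded. Algorithm~\ref{alg:fixed} gives the details. By Lemma~\ref{lem:envelope}, the probabilities in each of its two draws sum to at most one. With the remaining probability the draw is void, and the update that uses it is skipped.

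\begin{algorithm}[htbp]
\caption{Sampled AM-CD for a Fixed Slope}
\label{alg:fixed}
\begin{algorithmic}[1]
\REQUIRE Preprocessed $d$; $q$, $E$, $\zeta$; parameters $0<\gamma\leq\theta\leq1/2$; number of iterations $T$
\STATE Compute $s$; set $\eta=\theta/\Lambda$ and $\mu=(1-e^{-\theta})/\Lambda$; set $p_i=z_i=1/M$ and $w_j=1$
\FOR{$t=1:T$}
\STATE Write $a^{(t)}_i=z_i/s_i$ and $r=w/|w|$ (both are kept implicitly)
\STATE Draw $I$ with $\Prob(I=i)=(Ar)_i/\Lambda$, and $J$ with $\Prob(J=j)=(A^\top z)_j/\Lambda$
\STATE $z\leftarrow z+\eta p$
\STATE $z_I\leftarrow e^{-\theta}z_I$;\quad $w_J\leftarrow e^{\theta}w_J$
\STATE $z\leftarrow z/\max\{1,|z|\}$
\STATE With probability $\eta$, independently, $p\leftarrow P(a^{(t)})$
\ENDFOR
\STATE $\bar a=\frac1T\sum_ta^{(t)}$;\quad $\kappa=\frac{1}{\mu T}\log(N|w|/\gamma)$
\RETURN $\hat p=P(\bar a)$ and $\hat a=\bar a/\kappa$
\end{algorithmic}
\end{algorithm}

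\begin{theorem}\label{thm:fixed}
For every $\zeta\in[0,\infty]$, $E\geq0$ and $T\geq1$, the output of Algorithm~\ref{alg:fixed} satisfies $\hat p\in\mcB_E$, $\Prob(\hat a\notin\mcA_\zeta)\leq\gamma$, and
\begin{equation}\label{eq:rate}
\Ex\,\big|V(\zeta)-f(\hat p,\hat a)\big|\leq7\theta+\frac{\Lambda}{\theta T}\log\frac{eM^2N^2}{\gamma}.
\end{equation}
After preprocessing, the expected number of operations is
\[
O\big((n+T)\log n+(1+\eta T)M\log(G_T/\theta)\big),\qquad G_T=1+T+\log(M\Lambda/q_{\min}).
\]
\end{theorem}

\textit{Sketch of Proof:} We use a potential with one term for each of $z$, $p$ and $w$. The bilinear terms produced by the two sampled updates cancel in expectation. The loss from using an outdated $p$ cancels against the expected gain from its rare update. A supermartingale shows that division by $\kappa$ makes $\bar a$ feasible with probability at least $1-\gamma$, so no product with $K$ is ever computed. The full proof is in Appendix~\ref{app:upper}.

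\subsection{Sampled AM-CD for the Inverse Function of Marton's Error Exponent}

Algorithm~\ref{alg:inverse} runs the inner layer a few times at each slope of the grid and keeps the best result.

\begin{algorithm}[htbp]
\caption{Sampled AM-CD for the Inverse Function \eqref{eq:RM}}
\label{alg:inverse}
\begin{algorithmic}[1]
\REQUIRE Preprocessed $d$; $q$, $\Delta$, $E$; tolerance $\eps$; failure probability $\delta$
\STATE Set $\theta=\eps/32$, $S=\lceil\log_2(2/\delta)\rceil$ and $\gamma=\min\{\theta,\ \delta/(2S\lceil 2L/\eps\rceil)\}$
\STATE Set $T=\lceil\Lambda\theta^{-2}\log(eM^2N^2/\gamma)\rceil$
\FOR{$\zeta\in\mcZ_{\eps/2}$}
\STATE Run Algorithm~\ref{alg:fixed} independently $S$ times, and give each output the score $f(\hat p,\hat a)-\zeta\Delta$
\ENDFOR
\RETURN The largest score $\hat R$ and the corresponding $\hat p$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inverse}
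Let $d$ satisfy \eqref{eq:normal} and be preprocessed in $O(MN)$ operations. For every positive distribution $q$ and all $\Delta,E\geq0$, $\eps\in(0,1]$ and $\delta\in(0,1/2]$, Algorithm~\ref{alg:inverse} uses $O((M+N)\ell^6/\eps^3)$ expected operations. It returns $\hat p\in\mcB_E$ and $\hat R$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:inverse}
\RM(E)-\eps\leq\hat R\leq R(\Delta,\hat p)\leq\RM(E).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\subsection{Sampled AM-CD for Marton's Error Exponent}

We compute the exponent by bisection on the error threshold. Let $E_k=k\omega_{\eps/2}$ for $0\leq k\leq m$, where $m=\lceil\log(1/q_{\min})/\omega_{\eps/2}\rceil$. To \emph{test} $k$, run Algorithm~\ref{alg:inverse} at $E_k$ with tolerance $\eps/2$ and failure probability $\delta/(2+\lceil\log_2m\rceil)$. Accept $k$ if $\hat R\geq R-\eps$, and reject it otherwise.

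\begin{algorithm}[htbp]
\caption{Sampled AM-CD for Marton's Error Exponent \eqref{eq:EM}}
\label{alg:forward}
\begin{algorithmic}[1]
\REQUIRE Preprocessed $d$; $q$, $\Delta$, $R$; tolerance $\eps$; failure probability $\delta$
\STATE Test $0$; if it is accepted, return $\hat p=q$ and $\hat E=0$
\STATE Test $m$; if it is rejected, return $\hat E=\infty$
\STATE Bisect, keeping a rejected lower index and an accepted upper index, until the two are adjacent
\RETURN The $\hat p$ found at the upper index, and $\hat E=\KL(\hat p\Vert q)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:forward}
Under the assumptions of Theorem~\ref{thm:inverse}, for every $R\geq0$, Algorithm~\ref{alg:forward} uses $O((M+N)\ell^7/\eps^3)$ expected operations. With probability at least $1-\delta$,
\[
\EM(R-\eps)\leq\hat E\leq\EM(R),
\]
and, if $\hat E$ is finite, $R(\Delta,\hat p)\geq R-\eps$.
\end{theorem}

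The proof is in Appendix~\ref{app:upper}. A second run at rate $R+\eps$ gives an upper bound on $\EM(R)$. We also obtain the analogue of Theorems 1 and 2 of \cite{ye} for the original non-convex problems.

\begin{corollary}\label{cor:limit}
Run the algorithms with tolerances $\eps_k\to0$ and failure probabilities $\delta_k$ such that $\sum_k\delta_k<\infty$. Almost surely, every limit point of the distributions returned by Algorithm~\ref{alg:inverse} is a global optimizer of \eqref{eq:RM}. If $\EM(R)<\infty$, the same holds for Algorithm~\ref{alg:forward} and \eqref{eq:EM}, even when $\EM$ jumps at $R$.
\end{corollary}

\begin{proof}
By the Borel--Cantelli lemma, almost surely only finitely many runs fail. The functions $\KL(\cdot\Vert q)$ and $R(\Delta,\cdot)$ are continuous, the latter by Lemma~\ref{lem:grid}(b). In the first case a limit point $p$ therefore lies in $\mcB_E$ and has $R(\Delta,p)=\RM(E)$. In the second it has $R(\Delta,p)\geq R$ and $\KL(p\Vert q)\leq\EM(R)$.
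\end{proof}

\section{Lower Bounds and Discussions}

\subsection{The Number of Slopes}

One might hope to replace the grid of $O(L/\eps)$ slopes by a short adaptive search. A \emph{black-box line search} knows $M$, $N$, $q$, $E$ and $\Delta$, and learns about $d$ only through queries. A query is a slope $\zeta\in[0,\infty]$. The answer is the exact value $V(\zeta)$ together with an optimal pair $(p,a)$ in \eqref{eq:V}. The search may be adaptive and randomized, and it must work whichever optimal pairs it is given.

\begin{theorem}\label{thm:slopes}
Let $0<\eps\leq1/100$ and $M=N\geq(2/\eps)^4$. Let $q$ be uniform, $E=\log M$ and $\Delta=1$. Suppose that a black-box line search finds $\RM(E)$ to within $\eps$, with probability at least $2/3$, for every $d$ satisfying \eqref{eq:normal}. Then on some such $d$ it makes $\Omega(\eps^{-1}\log N)$ queries in expectation.
\end{theorem}

\textit{Sketch of Proof:} Ahlswede's example \cite{ahlswede} has two competing blocks of source letters. We use $\Omega(\eps^{-1}\log N)$ blocks, each of which gives $V(\zeta)-\zeta\Delta$ one peak. Any peak after the first can be raised without changing the answers outside an interval of slopes, and these intervals are disjoint. The full proof is in Appendix~\ref{app:lower}.

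\subsection{The Number of Entries Read}

After preprocessing, our algorithms read only a small part of a large matrix. The preprocessing itself cannot be made sublinear.

\begin{theorem}\label{thm:entries}
There is a constant $c>0$ such that the following holds for all sufficiently large $M=N$, with $R_1=\log(N/32)$. Consider matrices $d\in\{0,1\}^{M\times N}$ with zero diagonal. Suppose that, whenever $\max_pR(0,p)\geq R_1$, a randomized algorithm returns with probability at least $2/3$ a distribution $\hat p$ with $R(0,\hat p)\geq R_1-1$. Then on some such matrix it reads at least $cMN$ entries in expectation.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Every algorithm with the guarantee of Theorem~\ref{thm:inverse} or Theorem~\ref{thm:forward} for some $\eps\leq1$ and $\delta\leq1/3$ meets this hypothesis: take $q$ uniform, $\Delta=0$, and $E=\log M$ or $R=R_1$, respectively. Thus, for $M=N$ and $\eps^3\geq\ell^7/N$, our total cost of $O(MN)$ is optimal in the worst case, up to a constant factor, among algorithms with these guarantees. Theorem~\ref{thm:entries} does not cover algorithms that return only a value.

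\section{Conclusion}

For distortion matrices with a zero in each row, Marton's error exponent and its inverse can be computed globally, with high probability and to a rate tolerance $\eps$, in $O(MN)+\widetilde O((M+N)/\eps^3)$ expected operations. One scaling serves all slopes and all sources, and single sampled updates replace the exact inner solutions assumed for AM-CD. These are worst-case results in real arithmetic. We have not optimized the constants or logarithms, and we report no numerical experiments. Our lower bounds leave open whether the factor $\eps^{-3}$ can be reduced.

\begin{thebibliography}{99}
\bibitem{blahut74} R. E. Blahut, ``Hypothesis testing and information theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~4, pp.~405--417, 1974.
\bibitem{marton} K. Marton, ``Error exponent for source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~2, pp.~197--199, 1974.
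\bibitem{ahlswede} R. Ahlswede, ``Extremal properties of rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~1, pp.~166--171, 1990.
\bibitem{palaiyanur} H. Palaiyanur, C. Chang, and A. Sahai, ``The source coding game with a cheating switcher,'' arXiv:0712.2870, 2007.
\bibitem{jit23} Y. Jitsumatsu, ``Computation of Marton's error exponent for discrete memoryless sources,'' in \emph{Proc. IEEE ISIT}, 2023, pp.~1372--1377.
\bibitem{jit23b} Y. Jitsumatsu, ``Computation of the optimal error exponent function for fixed-length lossy source coding in discrete memoryless sources,'' arXiv:2312.03784, 2023.
\bibitem{serra} G. Serra, P. A. Stavrou, and M. Kountouris, ``On distributionally robust lossy source coding,'' arXiv:2507.17366, 2025.
\bibitem{ye} J. Ye, S. Wu, L. Chen, W. Zhang, H. Wu, and H. Wu, ``Efficient computation of Marton's error exponent via constraint decoupling,'' arXiv:2507.19816, 2025.
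\bibitem{blahut72} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~4, pp.~460--473, 1972.
\bibitem{chen} L. Chen, S. Wu, W. Ye, H. Wu, W. Zhang, H. Wu, and B. Bai, ``A constrained BA algorithm for rate-distortion and distortion-rate functions,'' arXiv:2305.02650, 2023.
\bibitem{gk} M. D. Grigoriadis and L. G. Khachiyan, ``A sublinear-time randomized approximation algorithm for matrix games,'' \emph{Oper. Res. Lett.}, vol.~18, no.~2, pp.~53--58, 1995.
\bibitem{ky} C. Koufogiannakis and N. E. Young, ``A nearly linear-time PTAS for explicit fractional packing and covering linear programs,'' \emph{Algorithmica}, vol.~70, 2014; arXiv:0801.1987.
\bibitem{berger} T. Berger, \emph{Rate Distortion Theory: A Mathematical Basis for Data Compression}. Prentice-Hall, 1971.
\bibitem{blum} M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan, ``Time bounds for selection,'' \emph{J. Comput. Syst. Sci.}, vol.~7, no.~4, pp.~448--461, 1973.
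\bibitem{ebadian} S. Ebadian, A. Kahng, D. Peters, and N. Shah, ``Optimized distortion and proportional fairness in voting,'' arXiv:2205.15760, 2022.
\bibitem{tz} M. Thorup and U. Zwick, ``Compact routing schemes,'' in \emph{Proc. ACM SPAA}, 2001, pp.~1--10.
\bibitem{ct} I. Csisz\'ar and G. Tusn\'ady, ``Information geometry and alternating minimization procedures,'' \emph{Statistics \& Decisions}, Suppl.~1, pp.~205--237, 1984.
\bibitem{softbayes} L. Orseau, T. Lattimore, and S. Legg, ``Soft-Bayes: Prod for mixtures of experts with log-loss,'' in \emph{Proc. Algorithmic Learning Theory}, 2017.
\end{thebibliography}

\appendices

\section{Properties of the Source Update}\label{app:p}

We prove Lemma~\ref{lem:p}. If $E=0$, take $P(a)=q$. Otherwise, for $\beta\in[0,1]$ let
\[
\psi(\beta)=\log\sum_iq_ie^{\beta g_i},\qquad p^\beta_i=q_ie^{\beta g_i-\psi(\beta)}.
\]
Then $\log(a_i/p_i^\beta)=(1-\beta)g_i+\psi(\beta)$. The function $\KL(p^\beta\Vert q)=\beta\psi'(\beta)-\psi(\beta)$ is continuous, non-decreasing and zero at $\beta=0$. Let $\beta^\star\in(0,1]$ be the largest point at which it is at most $E$. We first check the Pythagorean inequality (cf.~\cite{ct})
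\begin{equation}\label{eq:pyth}
\sum_ip'_i\log\frac{a_i}{p_i^{\beta^\star}}\leq f(p^{\beta^\star},a)\qquad(p'\in\mcB_E).
\end{equation}
If $\beta^\star=1$, both sides equal $\psi(1)$. If $\beta^\star<1$, the constraint is tight, and
\[
\beta^\star\sum_ip_i'g_i-\psi(\beta^\star)=\KL(p'\Vert q)-\KL(p'\Vert p^{\beta^\star})\leq E=\beta^\star\sum_ip_i^{\beta^\star}g_i-\psi(\beta^\star).
\]
Hence $\sum_ip_i'g_i\leq\sum_ip_i^{\beta^\star}g_i$, which gives \eqref{eq:pyth}. The left side of \eqref{eq:pyth} is at least $f(p',a)$, so $f(p^{\beta^\star},a)=\Phi(a)$.

Bisection finds $\beta\geq0$ with $\beta^\star-\theta/G^2\leq\beta\leq\beta^\star$ in $O(\log(2G/\theta))$ steps of $O(M)$ operations each. Put $P(a)=p^\beta$, which lies in $\mcB_E$. Both inequalities in \eqref{eq:pstep} follow from \eqref{eq:pyth} and the bounds
\[
\Big|\frac{\partial}{\partial\beta}\log p_i^\beta\Big|=|g_i-\psi'(\beta)|\leq G,\qquad
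\Big|\frac{\partial}{\partial\beta}f(p^\beta,a)\Big|=(1-\beta)\psi''(\beta)\leq G^2.
\]
These hold because $\psi'$ and $\psi''$ are the mean and the variance of $g$ under $p^\beta$. \hfill$\square$

\section{Proofs of Theorems \ref{thm:fixed}, \ref{thm:inverse} and \ref{thm:forward}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Lemma~\ref{lem:p} gives $\hat p\in\mcB_E$. The vectors $z$ and $p$ stay positive, and $|z|\leq1$ at the start of each iteration. The iterates take finitely many values, so all expectations below are finite.

\textit{Step 1: The potential.} Let $(p^\star,a^\star)$ attain $V=V(\zeta)$. Put $z_i^\star=s_ia_i^\star$ and $\tilde z=z^\star+\eta p^\star$. By \eqref{eq:half}, the feasibility of $a^\star$, and $A_{ij}\leq\Lambda$,
\begin{equation}\label{eq:comparator}
|\tilde z|\leq\tfrac12+\eta\leq1,\qquad (A^\top\tilde z)_j\leq1+\eta\Lambda=1+\theta\quad\forall j.
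\end{equation}
Define
\[
H(z)=|z|-\sum_i\tilde z_i\log z_i,\qquad
\Psi=H(z)+\KL(p^\star\Vert p)+e^{-\theta}\log|w|.
\]
The first two terms of $\Psi$ are non-negative when $|z|\leq1$. Initially the three terms are at most $1+\log M$, $\log M$ and $\log N$, so $\Psi\leq\log(eM^2N)$.

\textit{Step 2: One iteration.} Condition on the state $(z,p,w)$ at the start of iteration $t$, and write $a=a^{(t)}$.

Line 5 multiplies $z_i$ by $1+\eta p_i/z_i$, as in the Soft-Bayes rule \cite{softbayes}. The ratio $p_i/z_i$ can be very large, and the shift from $z^\star$ to $\tilde z$ is what makes this harmless. If $p_i^\star>0$, then $z_i^\star>0$ because $V$ is finite, and the log-sum inequality gives
\[
\tilde z_i\log\frac{\tilde z_i}{z_i+\eta p_i}\leq z_i^\star\log\frac{z_i^\star}{z_i}+\eta p_i^\star\log\frac{p_i^\star}{p_i}.
\]
Rearranging, and using $\tilde z_i\log(\tilde z_i/z_i^\star)\geq\tilde z_i-z_i^\star=\eta p_i^\star$, we get
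\[
\tilde z_i\log\frac{z_i+\eta p_i}{z_i}
\geq\tilde z_i\log\frac{\tilde z_i}{z_i^\star}+\eta p_i^\star\log\frac{z_i^\star p_i}{z_ip_i^\star}
\geq\eta p_i^\star\Big(1+\log\frac{a_i^\star}{p_i^\star}-\log\frac{a_i}{p_i}\Big).
\]
If $p_i^\star=0$, the leftmost expression is non-negative. Summing over $i$ yields
\begin{equation}\label{eq:drift}
H(z+\eta p)-H(z)\leq\eta\Big(\sum_ip_i^\star\log\frac{a_i}{p_i}-V\Big).
\end{equation}

In line 6, the event $I=i$ changes $H$ by $\theta\tilde z_i-(1-e^{-\theta})(z_i+\eta p_i)$. By \eqref{eq:comparator}, the expected change of $H$ is at most
\begin{equation}\label{eq:shrink}
\eta\,\tilde z^\top Ar-\mu\,z^\top Ar\leq\eta(1+\theta)-\mu\,z^\top Ar.
\end{equation}
The expected change of $e^{-\theta}\log|w|$ in the same line is
\begin{equation}\label{eq:weight}
e^{-\theta}\sum_j\frac{(A^\top z)_j}{\Lambda}\log\big(1+(e^\theta-1)r_j\big)\leq\mu\,z^\top Ar.
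\end{equation}
If line 7 divides by $c>1$, it changes $H$ by $1-c+|\tilde z|\log c\leq0$. Finally, the expected change of $\KL(p^\star\Vert p)$ in line 8 is
\begin{equation}\label{eq:refresh}
\eta\sum_ip_i^\star\log\frac{p_i}{P(a)_i}.
\end{equation}
When we add \eqref{eq:drift}--\eqref{eq:refresh}, both $z^\top Ar$ and $p$ cancel. By \eqref{eq:pstep} with $p'=p^\star$, the expected change of $\Psi$ is at most
\begin{equation}\label{eq:step}
\eta\Big(\sum_ip_i^\star\log\frac{a_i}{P(a)_i}-V+1+\theta\Big)\leq\eta\big(\Phi(a^{(t)})-V+1+2\theta\big).
\end{equation}

\textit{Step 3: The objective value.} From now on, $w$ denotes the final weight vector. Summing \eqref{eq:step} over $t$ and using the concavity of $\Phi$ gives
\[
e^{-\theta}\,\Ex\log|w|\leq\log(eM^2N)+\eta T\big(\Ex\,\Phi(\bar a)-V+1+2\theta\big).
\]
Put $C=\log(eM^2N^2/\gamma)$. By the definition of $\kappa$ and the inequality $\mu\geq e^{-\theta}\eta$,
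\[
e^{-2\theta}\,\Ex\,\kappa\leq\frac{C}{\eta T}+\Ex\,\Phi(\bar a)-V+1+2\theta.
\]
Now $e^{-2\theta}\kappa\geq1+\log\kappa-2\theta$, and $f(\hat p,\hat a)\geq\Phi(\bar a)-\theta-\log\kappa$ by \eqref{eq:pstep}. Therefore
\begin{equation}\label{eq:onesided}
\Ex\,[V-f(\hat p,\hat a)]\leq5\theta+\frac{C}{\eta T}.
\end{equation}

\textit{Step 4: Feasibility.} In iteration $t$, the reciprocal of the $j$-th weight is multiplied by a factor whose conditional mean is $1-\mu(K^\top a^{(t)})_j\leq\exp(-\mu(K^\top a^{(t)})_j)$. By successive conditioning,
\[
Z_j=\frac{\exp\big(\mu T(K^\top\bar a)_j\big)}{w_j}
\]
has $\Ex Z_j\leq1$. Let $Y=(\gamma/N)\sum_jZ_j$, so that $\Ex Y\leq\gamma$. For every $j$,
\[
\mu T(K^\top\bar a)_j=\log(Z_jw_j)\leq\log\frac{NY|w|}{\gamma}=\mu T\kappa+\log Y.
\]
Since $\mu T\kappa\geq\log(N/\gamma)\geq1$, it follows that
\[
(K^\top\hat a)_j\leq1+\max\{0,\log Y\}\leq\max\{1,Y\}.
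\]
Hence $\Prob(\hat a\notin\mcA_\zeta)\leq\Prob(Y>1)\leq\gamma$. Moreover $\hat a/\max\{1,Y\}$ always lies in $\mcA_\zeta$, so $f(\hat p,\hat a)\leq V+\log\max\{1,Y\}\leq V+Y$. Thus $|V-f(\hat p,\hat a)|\leq V-f(\hat p,\hat a)+2Y$. Together with \eqref{eq:onesided} and $\gamma\leq\theta$, this proves \eqref{eq:rate}.

\textit{Step 5: Cost.} Initialization takes $O(n\log n)$ operations. Between two updates of $p$, store $z=\sigma(v+\tau p)$ with scalars $\sigma,\tau$ and a real vector $v$. Line 5 adds $\eta/\sigma$ to $\tau$, line 6 changes at most one entry of $v$ and one of $w$, and line 7 changes $\sigma$. We keep balanced binary trees of the partial sums of $v$, $p$ and $w$. They give the sum of $z$ or $w$ over any subtree in constant time. So each of these lines, and each draw from $z$ or $r$, takes $O(\log n)$ operations.

To draw $I$, first draw $j$ from $r$. Then draw $i$ with probability $U_{ij}/\Lambda$ by binary search in the prefix sums of column $j$, and keep it with probability $A_{ij}/U_{ij}$. To draw $J$, draw $i$ with probability $z_i$, then $j$ with probability $U_{ij}/\Lambda$, and keep it with probability $A_{ij}/U_{ij}$. In all remaining cases the draw is void. Each draw evaluates at most one entry of $A$.

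To obtain $\bar a$, keep running totals of $\sigma$ and $\sigma\tau$ over the iterations. Over a period in which $v_i$ and $p$ are constant, the sum of $z_i$ equals $v_i\sum\sigma+p_i\sum\sigma\tau$. It can therefore be added to an accumulator in constant time when the period ends.

The coin of line 8 is tossed at the start of the iteration, and $a^{(t)}$ is written out only if it is needed. In that case we also close all periods and rebuild the trees for $v$ and $p$, in $O(M)$ operations. One iteration multiplies $z_i$ by at least $e^{-\theta}/(1+\eta)\geq e^{-1}$, so $e^{-T}/M\leq z_i\leq1$ at the start of every iteration. As $s_i\in[1/\Lambda,1]$, every call to Lemma~\ref{lem:p}, including the last, has $G\leq G_T$. The expected number of calls is $1+\eta T$, which gives the stated cost. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:inverse}}

There are at most $S\lceil2L/\eps\rceil$ runs. With probability at least $1-\delta/2$, all of them return a feasible $\hat a$. On this event Lemma~\ref{lem:grid}(a) gives $\hat R\leq R(\Delta,\hat p)$. The inequality $R(\Delta,\hat p)\leq\RM(E)$ holds because $\hat p\in\mcB_E$.

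Applying Lemma~\ref{lem:grid}(a) to an optimizer of \eqref{eq:RM}, we find $\zeta\in\mcZ_{\eps/2}$ with $V(\zeta)-\zeta\Delta\geq\RM(E)-\eps/2$. The right side of \eqref{eq:rate} is at most $8\theta=\eps/4$. By Markov's inequality, each run at this slope has $f(\hat p,\hat a)\geq V(\zeta)-\eps/2$ with probability at least $1/2$. So $\hat R\geq\RM(E)-\eps$ except with probability at most $2^{-S}\leq\delta/2$. This proves \eqref{eq:inverse}.

For the cost, note that $\Lambda=O(n\ell^2)$ and $\log(1/\gamma)=O(\ell)$. Hence $T=O(n\ell^3/\eps^2)$, $\eta T=O(\ell/\eps)$ and $\log(G_T/\theta)=O(\ell)$. One run takes $O(n\ell^4/\eps^2)$ expected operations, and there are $O(\ell^2/\eps)$ runs. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:forward}}

At most $2+\lceil\log_2m\rceil=O(\ell)$ tests are made, each with fresh randomness. The smaller tolerance and failure probability of a test change $\ell$ by at most a constant factor, so the cost follows from Theorem~\ref{thm:inverse}. With probability at least $1-\delta$, every test satisfies \eqref{eq:inverse} with tolerance $\eps/2$. Assume that this happens.

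If $k$ is accepted, its distribution has $R(\Delta,\hat p)\geq R-\eps$, and hence
\[
\EM(R-\eps)\leq\KL(\hat p\Vert q)\leq E_k.
\]
This settles the case in which $0$ is accepted, since $\mcB_0=\{q\}$.

If $k$ is rejected, then $\RM(E_k)<R-\eps/2$. The set $\mcB_{E_m}$ contains all distributions, so rejection of $m$ implies $\EM(R)=\infty$, as reported.

In the remaining case, bisection ends with a rejected $k$ and an accepted $k+1$. Lemma~\ref{lem:grid}(b) gives $\RM(E_{k+1})\leq\RM(E_k)+\eps/2<R$. No distribution in $\mcB_{E_{k+1}}$ is then feasible for \eqref{eq:EM}, so $\hat E\leq E_{k+1}\leq\EM(R)$. \hfill$\square$

\section{Proofs of Theorems \ref{thm:slopes} and \ref{thm:entries}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:slopes}}

Here $\mcB_E$ contains all distributions. Let $Q=\lfloor N^{1/4}\rfloor\geq1/\eps$ and $\nu=\lfloor(\log Q)/(17\eps)\rfloor$, so that $\nu=\Omega(\eps^{-1}\log N)$. Define $m_0=Q$ and $m_k=\lceil e^{16\eps}m_{k-1}\rceil$ for $1\leq k\leq\nu$. Then
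\[
e^{16\eps}\leq m_k/m_{k-1}\leq e^{16\eps}+\eps\leq e^{17\eps}.
\]
The $m_k$ are thus distinct integers in $[Q,Q^2]$, and $\sum_km_k<Q^4\leq N$.

\textit{The matrices.} Both alphabets contain the blocks $\{(k,v):1\leq v\leq m_k\}$ for $0\leq k\leq\nu$. The remaining reproduction letters form a non-empty block with index $-1$. The remaining source letters are copies of $(0,1)$ and belong to no block. Given positive numbers $c_0,\dots,c_\nu$ and $\Gamma$, let
\[
d\big((k,v),(k',v')\big)=
\begin{cases}
c_k,&k'<k,\\
0,&k'\geq k\text{ and }v'=v,\\
\Gamma,&k'\geq k\text{ and }v'\neq v.
\end{cases}
\]
This matrix satisfies \eqref{eq:normal}. Put
\[
\lambda_k(\zeta)=-\log\Big(e^{-\zeta\Gamma}+\frac{1-e^{-\zeta\Gamma}}{m_k}\Big),\qquad t_k(\zeta)=\min\{\lambda_k(\zeta),\zeta c_k\}.
\]
The numbers $\lambda_k$ are non-decreasing in $k$, and $0\leq\lambda_k\leq\log m_k$. We claim that
\begin{equation}\label{eq:peaks}
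V(\zeta)=\max_{0\leq k\leq\nu}t_k(\zeta).
\end{equation}
Let $p$ be uniform on source block $k$. The average of each column of $K$ over this block is at most $e^{-t_k}$. Hence $e^{t_k}p\in\mcA_\zeta$, and $V(\zeta)\geq t_k$.

Conversely, let $t$ be the maximum in \eqref{eq:peaks}. Let $k$ be the largest index with $\lambda_k\leq t$, or $k=-1$ if there is none, and let $r$ be uniform on reproduction block $k$. A source letter $i$ in a block $k'\leq k$ has $(Kr)_i=e^{-\lambda_k}\geq e^{-t}$. For a block $k'>k$ we have $\lambda_{k'}>t\geq t_{k'}$, so $(Kr)_i=e^{-\zeta c_{k'}}=e^{-t_{k'}}\geq e^{-t}$. The same bound holds for the copies. Every $a\in\mcA_\zeta$ therefore has $|a|\leq e^ta^\top Kr\leq e^t$. Jensen's inequality gives $f(p,a)\leq\log|a|\leq t$ for all $p$, which proves \eqref{eq:peaks}.

\textit{The instances.} Let $R_0=\frac12\log Q$. In the base instance, define $c_k$ by
\[
1-\frac1{c_k}=\frac{R_0}{\log m_k}\in\Big[\frac14,\frac12\Big].
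\]
These numbers decrease in $k$. For finite $\zeta$ we have $t_k(\zeta)-\zeta\leq(1-1/c_k)t_k(\zeta)\leq R_0$, so the base instance has $\RM(E)\leq R_0$.

For $1\leq k\leq\nu$, instance $k$ is obtained by raising $c_k$ to $c_{k-1}$. At $\zeta=(\log m_k)/c_{k-1}$, its value of $t_k(\zeta)-\zeta$ tends, as $\Gamma\to\infty$, to
\[
\Big(1-\frac1{c_{k-1}}\Big)\log m_k=R_0+\Big(1-\frac1{c_{k-1}}\Big)\log\frac{m_k}{m_{k-1}}\geq R_0+4\eps.
\]
Fix one finite $\Gamma$ for all instances, so large that $\RM(E)\geq R_0+3\eps$ in each of the instances $1,\dots,\nu$.

\textit{The queries.} With the base values of the $c_k$, say that $\zeta$ \emph{reveals} $k$ if
\[
\zeta c_{k-1}>\lambda_{k-1}(\zeta)\quad\text{and}\quad\zeta c_k<\lambda_k(\zeta).
\]
Since $\zeta c_k-\lambda_k(\zeta)$ is non-increasing in $k$, each slope reveals at most one index. Suppose that $\zeta$ does not reveal $k$. If the first inequality fails, the new $t_k$ is at most $\zeta c_{k-1}=t_{k-1}$. If the second fails, $t_k$ is unchanged. In both cases $V(\zeta)$ is the same in instance $k$ as in the base instance. Raising distortions enlarges $\mcA_\zeta$, so an optimal pair for the base instance is also optimal for instance $k$. We may therefore give the same answer in both.

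Suppose that the search makes at most $\nu/4$ queries in expectation on the base instance. Then some $k$ is revealed with probability at most $1/4$. On the base instance the output is at most $R_0+\eps$ with probability at least $2/3$. With the same random choices, the run on instance $k$ is identical unless $k$ is revealed. On instance $k$ the output is thus at most $R_0+\eps$, and hence wrong, with probability at least $2/3-1/4>1/3$. This is a contradiction. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:entries}}

Fix $\alpha>0$ such that $\frac12\log\frac1{60\alpha}>1+\log64$, and let $m=\lceil\alpha N\rceil$. Suppose that the algorithm reads at most $\alpha^2N^2$ entries in expectation on every matrix. We may assume that it reads no entry twice and always returns a distribution.

Draw $d$ as follows. Start with zeros on the diagonal and ones elsewhere. Independently for each row $i>m$, with probability $15/16$, place one extra zero in a uniformly chosen column among the first $m$. With probability tending to one, at least $N/32$ rows have no extra zero. For the uniform distribution on these rows, zero distortion forces $Y=X$. On this event, $\max_pR(0,p)\geq R_1$.

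Call a row $i>m$ \emph{opened} once the algorithm has found its extra zero or has read at least $m/2$ of its first $m$ entries. A read in an unopened row finds an extra zero with conditional probability at most $2/m$. Each of the two causes therefore opens at most $2\alpha^2N^2/m\leq2\alpha N$ rows in expectation. Let $W$ consist of $1,\dots,m$ and the indices of the opened rows, and let $\#W$ be its size. For large $N$ we have $\Ex\,\#W\leq6\alpha N$, so $\#W\leq60\alpha N$ with probability at least $9/10$.

Let $B$ be the set of unopened rows $i>m$ that have no extra zero. Condition on the random choices of the algorithm and on all answers it has received, which together determine $\hat p$. The rows remain independent, and an unopened row belongs to $B$ with conditional probability at most
\[
\frac{1/16}{1/16+(15/16)(1/2)}=\frac2{17}.
\]
Hence $\Ex\,\hat p(B)\leq2/17$, and $\hat p(B)\leq1/2$ with probability greater than $3/4$.

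For large $N$, the three events above hold together with probability greater than $1/2$. Assume that they do. Let $r$ be the average of the uniform distributions on $W$ and on all columns, and let $S_i=\{j:d_{ij}=0\}$. Every row has $r(S_i)\geq1/(2N)$. Every row outside $B$ has a zero in a column of $W$, and so has $r(S_i)\geq1/(2\,\#W)$. The test channel that maps $i$ to $r$ conditioned on $S_i$ has zero distortion, and its mutual information is at most $-\sum_i\hat p_i\log r(S_i)$. Therefore
\[
R(0,\hat p)\leq\log(2N)-\big(1-\hat p(B)\big)\log\frac{N}{\#W}\leq\log(2N)-\frac12\log\frac1{60\alpha}<R_1-1.
\]
So, with probability greater than $1/2$, the matrix has $\max_pR(0,p)\geq R_1$ and the algorithm fails on it. The hypothesis allows probability at most $1/3$ for this event. The contradiction proves the theorem with $c=\alpha^2$. \hfill$\square$

\end{document}
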